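# Disagreement in Representative Social Choice: From Privilege Graphs to a One-Third Law

Claude

*Autonomous unpublished manuscript*

## Abstract

In representative social choice, a collective decision is computed from a random sample of the population, so a second sample may lead to a different decision. We ask how different the two decisions must be, and determine the minimax value exactly. Suppose that a mechanism ranks $N$ outcomes and follows each unanimous preference with probability at least $1/2$. Then, at every sample size, some population makes two independent samples produce rankings that differ on at least $(N^2-1)/6$ pairs in expectation, which is more than a third of all pairs. A deterministic, Pareto-efficient rounding of the Borda count attains this value in the large-sample limit, whereas neutral mechanisms and Kemeny's rule incur half of all pairs. For arbitrary candidate spaces, we express the value through the strongly connected components of the privilege graph. We further show that each public random bit halves the value exactly, and that $\Theta(\epsilon^2N^2)$ disagreements are unavoidable on pairs with a $1-\epsilon$ supermajority once $\epsilon\ge 1/N$. This yields an Arrow-like impossibility theorem with no independence axiom.

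## 1 Introduction

Representative social choice (Qiu, 2024) models collective decisions in which only a sample of opinions can be heard. A mechanism reads the sample and selects a ranking for each issue, subject to feasibility constraints. Qiu proves that scoring mechanisms generalize from the sample to the population. Qiu also proves that Pareto efficiency, independence of irrelevant alternatives and convergence are incompatible when the *privilege graph* of the constraints has a cycle of length at least three.

Neither result measures how much the decision depends on who was sampled. Two distant rankings can have nearly the same score, and an impossibility that assumes independence says little about the many mechanisms that violate it. We therefore ask:

> If two juries are drawn independently from the same population and use the same mechanism, on how many comparisons must their verdicts differ?

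A constant mechanism never disagrees with itself, so some responsiveness has to be required. We find that it hardly matters how much. The answer is the same whether the mechanism must be Pareto efficient or must only match a coin toss on unanimous comparisons. It is about one third of all pairs, and collecting more samples does not lower it.

**Applications.** The question arises whenever a sampled decision could be repeated.

- *Juries and citizens' panels.* A verdict is harder to defend if another panel would have reversed it.
- *Peer review.* Disagreement between independent committees is used to measure arbitrariness (Cortes and Lawrence, 2021).
- *AI alignment.* Two models aligned on independent preference datasets may rank the same responses differently.

## 2 Related Work

This paper connects three lines of research. To our knowledge, none of them has determined the minimax disagreement of a ranking mechanism or its order of growth.

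**Stability of Rank Aggregation.** The closest work is by Berker et al. (2025). They choose among given rules by minimizing the expected Kendall distance between the outputs on two random halves of an electorate. We determine the minimax value of the population version of this objective. George and Dimitrakakis (2023) show that a small estimation error can reverse a Kemeny ranking, and Kalai (2010) studies the noise sensitivity of social welfare functions. Our lower bounds cover all minimally responsive mechanisms at once.

**Impossibility Theorems.** The theorems of Arrow (1951) and Qiu (2024), and the quantitative theorem of Mossel (2012), assume independence of irrelevant alternatives. Chichilnisky (1980) and Baigent (1987) obtain impossibilities from continuity and from preservation of proximity, and Baryshnikov (1993) relates the topological obstruction to Arrow's theorem. We use an obstruction of the same kind. In our setting continuity is a consequence of sampling, and the size of the obstruction can be computed.

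**Replicable Learning.** Impagliazzo et al. (2022) use randomly shifted grids to obtain replicability from shared randomness. Chase et al. (2023) and Dixon et al. (2023) apply fixed-point theorems to the output distribution of a learner. We borrow both ideas. Later work studies the amount of shared randomness needed (Hopkins and Moran, 2025), and bounds on list sizes and their sample cost (Blondal et al., 2026; Chen et al., 2026). Those results concern the number of likely outputs or the chance of identical outputs. We bound the distance between outputs, which a large list does not force to be large.

## 3 Problem Settings

We use Qiu's model with finitely many issues.

**Issues and Population.** Each issue $i$ in a finite set $\mathcal I$ has outcomes $[N]$, where $N\ge2$, and saliency $\mathcal D(i)>0$. The saliencies sum to one. Write $\mathrm{LO}(N)$ for the linear orders on $[N]$. A population $\mathcal M$ assigns an arbitrary distribution $\mathcal M(i)$ on $\mathrm{LO}(N)$ to each issue. Let $p^i_{ab}$ be the share of the population that prefers $a$ to $b$ in issue $i$.

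**Mechanisms.** A sample $\mathcal S$ consists of $n$ independent pairs $(o,i)$, with $i\sim\mathcal D$ and $o\sim\mathcal M(i)$. A mechanism $f$ maps samples to a nonempty *candidate space* $\mathcal C\subseteq\mathrm{LO}(N)^{\mathcal I}$. The space is *unrestricted* if equality holds. Let $q^i_{ab}$ be the probability that $f(\mathcal S)(i)$ ranks $a$ above $b$. For fixed $f$ and $n$, it is a polynomial in $\mathcal M$.

Our lower bounds allow $f$ to use private coins. The mechanisms that we construct are deterministic and ignore the order of the sample.

**Privilege Graph.** The ordering $a\succ b$ is *privileged* in issue $i$ if, whenever a member of $\mathcal C$ ranks $b$ above $a$ in $i$, exchanging the two gives another member of $\mathcal C$. The privilege graph $G_i$ has an arc $a\to b$ for each such ordering. We call $\{a,b\}$ *free* if both of its orderings are privileged. Free pairs are exactly those covered by Qiu's strong convergence axiom. In the unrestricted space, every pair is free.

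**Disagreement.** Apply $f$ to two independent samples and count the free pairs that the outputs order differently, weighting issues by saliency. The expected count and its worst case are

$$
\mathrm{Dis}_n(f,\mathcal M)=\sum_i\mathcal D(i)\sum_{\{a,b\}\text{ free in }i}2q^i_{ab}(1-q^i_{ab}),
\qquad
\mathrm{Dis}_n(f)=\sup_{\mathcal M}\mathrm{Dis}_n(f,\mathcal M).
$$

For one unrestricted issue, the count is the Kendall distance. A pair is *$\epsilon$-clear* if $\min(p^i_{ab},p^i_{ba})\le\epsilon$. We define $\mathrm{Dis}^\epsilon_n$ in the same way, counting only the $\epsilon$-clear free pairs.

## 4 Summary of Key Results

For the unrestricted space, the best worst-case disagreement as $n\to\infty$ is as follows.

| Mechanisms | Pairs counted | Value |
|---|---|---|
| Pareto efficient | all | $(N^2-1)/6$ |
| Pareto efficient, sharing a uniform lottery with $T$ tickets | all | $(N^2-1)/(6T)$ |
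| Neutral, or asymptotically optimal for Kemeny's objective | all | $N(N-1)/4$ |
| Pareto efficient | $\epsilon$-clear, $1/N\le\epsilon<1/2$ | $\Theta(\epsilon^2N^2)$ |
| Pareto efficient | $\epsilon$-clear, $\epsilon<1/N$ | $0$ |

**The One-Third Law (Section 5).** Theorems 1 and 2 give the first row, and Theorem 3 gives the second. All three hold for every candidate space.

**Clear Majorities (Section 6).** Theorem 4 shows that the constant one third survives when nearly tied pairs are ignored. Theorem 5 gives the last two rows.

The three main lower bounds come from one tool, the Contrarian Population Lemma (Lemma B.1). All proofs are in the appendices.

## 5 The One-Third Law

### 5.1 Axioms and Blocks

The first axiom is Qiu's. As in the original, its rate does not depend on the population.

> **Axiom: Probabilistic Pareto Efficiency (PPE).** There is $\alpha>0$ such that the following holds for all large $n$ and all populations. If $C,C'\in\mathcal C$ differ only by exchanging $a$ and $b$ in issue $i$, $C$ ranks $a$ above $b$, and $p^i_{ab}=1$, then $\Pr[f(\mathcal S)=C']\le e^{-\alpha n}$.

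Our lower bounds need much less.

> **Axiom: Minimal Unanimity (MU).** At sample size $n$, for every population and every free pair, $p^i_{ab}=1$ implies $q^i_{ab}\ge1/2$.

By a union bound over $\mathcal C$, PPE implies MU for all large $n$.

We call the strongly connected components of $G_i$ the *blocks* of issue $i$.

**Lemma 5.1 (Blocks).** *A pair is free if and only if its two outcomes lie in the same block.*

**Remark 5.2.** Lemma 5.1 would follow from the transitivity lemma in Qiu (2024), but privilege need not be transitive. For $\mathcal C=\{123,213,312\}$, the orderings $1\succ2$ and $2\succ3$ are privileged and $1\succ3$ is not. We give a direct proof instead.

The quantity that answers our question is

$$
\kappa=\sum_i\mathcal D(i)\sum_{K\text{ block of }i}\frac{|K|^2-1}{6}.
$$

In the unrestricted space, $\kappa=\frac{N^2-1}{6}=\frac{N+1}{3N}\binom N2$.

### 5.2 Disagreement Lower Bound

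**Theorem 1 (Unavoidable Disagreement).** *For every candidate space and every $n$, each mechanism that satisfies MU at size $n$ has $\mathrm{Dis}_n(f)\ge\kappa$.*

The proof uses a fixed-point argument to find a *contrarian* population. Whenever the mechanism ranks one outcome higher on average than another in the same block, this population unanimously prefers the lower one. MU then forces all outcomes of the block to have the same expected rank. A random ranking with this property must be far from an independent copy of itself.

**Remark 5.3.** The lower bounds use the sampling model only through the continuity of the output distribution in $\mathcal M$. They therefore also hold when individuals answer pairwise comparisons, including adaptively chosen ones.

### 5.3 The Rounded Borda Mechanism

For an order $o$ on a set $K\subseteq[N]$, let $r_a(o)$ be the number of elements ranked below $a$. For $x\in\mathbb R^K$ and $\theta\in[0,1)$, let $o(x,\theta)$ rank $K$ by decreasing $\lfloor x_a+\theta\rfloor$, breaking ties in favor of the smaller label.

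**Definition 5.4 (Rounded Borda Mechanism).** Fix a scale $L\ge4$ and offsets $v\in[0,1/2]^N$, for example $L=4$ and $v=0$. Number the members of $\mathrm{LO}(N)$ from $1$ to $N!$. For each issue $i$:

1. Let $\hat\beta^i$ be the average of $r(o)$ over the orders sampled for $i$, or zero if there are none.
2. Let $Z_i$ be the sum of the numbers of these orders, and let $\theta_i$ be the fractional part of $\sqrt2\,Z_i$.
3. Form the target order $\tau_i=o\big(L(\hat\beta^i+v),\theta_i\big)$.

The output is the *projection* $\Pi(\tau)$, defined as the member $C\in\mathcal C$ that maximizes $\sum_i\langle r(\tau_i),r(C(i))\rangle$, with ties broken in a fixed way.

Step 2 extracts a nearly uniform shift from the sampling noise, so the mechanism needs no coins.

**Theorem 2 (Optimality of Rounded Borda).** *For every candidate space, the rounded Borda mechanism $f$ satisfies PPE, and $\lim_{n\to\infty}\mathrm{Dis}_n(f)=\kappa$.*

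**Example 5.5.** Take one unrestricted issue with $N=3$. If the scaled scores are $(0,\frac13,\frac23)$ up to translation, a uniform shift produces $123$, $312$ and $231$ with equal probability. The disagreement is $4/3=\kappa$. A neutral mechanism, meaning one that treats the labels symmetrically, has every $q_{ab}=1/2$ on the uniform population. Its disagreement is therefore $3/2$ here, and $\frac12\binom N2$ in general.

### 5.4 Public Lotteries

The two juries could coordinate through a public lottery. A ticket $t\in[T]$ is drawn uniformly, independently of the population and the samples, and both juries apply the mechanism $f_t$.

**Theorem 3 (Value of Public Randomness).** *For every candidate space, if $f_1,\dots,f_T$ satisfy MU at size $n$, then*

$$
\sup_{\mathcal M}\frac1T\sum_{t=1}^T\mathrm{Dis}_n(f_t,\mathcal M)\ge\frac\kappa T.
$$

*There are $T$ rounded Borda mechanisms for which the left side tends to $\kappa/T$.*

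### 5.5 Case Study: Kemeny's Rule

Let $\mathcal C$ be unrestricted. Let $U_{\mathcal M}(C)$ be the expected number of pairs on which $C$ agrees with a random individual about a random issue. Kemeny's rule is the scoring mechanism that maximizes the sample version of $U_{\mathcal M}$. Qiu's generalization bound shows that it satisfies

$$
\sup_{\mathcal M}\Big(\max_C U_{\mathcal M}(C)-\mathbb E\,U_{\mathcal M}(f(\mathcal S))\Big)\to0. \tag{1}
$$

**Proposition 5.6.** *For every $f$ and $n$, some population has $\mathrm{Dis}_n(f,\mathcal M)=\mathbb E\,U_{\mathcal M}(f(\mathcal S))$. Hence every mechanism satisfying (1) has $\mathrm{Dis}_n(f)\to\frac12\binom N2$, the largest possible value.*

No rounding or tie-breaking that preserves (1) can therefore help Kemeny's rule. The score $\langle r(o),r(o')\rangle$, which the Borda count maximizes, behaves differently. With $v=0$, rounded Borda only misorders outcomes whose sample scores are within $1/L$. It thus attains $\kappa$ while losing at most $\binom N2/L$ in this sample objective, and $L$ can be arbitrarily large.

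## 6 Disagreement on Clear Majorities

Qiu's convergence axiom excuses a mechanism on pairs where the population is tied. We now show that ties account for little of the unavoidable disagreement.

### 6.1 Impossibility Without Independence

**Theorem 4 (Disagreement Away from Ties).** *For every $N$ there is $\gamma>0$ such that, for every candidate space and every $n$, each mechanism satisfying MU at size $n$ has*

$$
\mathrm{Dis}^{1/2-\gamma}_n(f)\ge\sum_i\mathcal D(i)\sum_{K\text{ block of }i}\frac{(|K|-1)(|K|-2)}6 .
$$

By Lemma 5.1, the right side is positive exactly when some $G_i$ has a simple cycle of length at least three. Qiu calls such an issue *cyclically privileged*.

> **Axiom: Uniform Probabilistic Convergence (U-PC).** For every $\epsilon<1/2$, $\mathrm{Dis}^\epsilon_n(f)\to0$.

**Corollary 6.1.** *A candidate space admits a mechanism satisfying U-PC and, for all large $n$, MU if and only if no issue is cyclically privileged.*

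**Remark 6.2.** Compared with Qiu's strong impossibility theorem, Corollary 6.1 drops independence, weakens PPE to MU, and allows any rate of convergence. In exchange, convergence must be uniform away from ties, so the two statements are formally incomparable.

Uniformity is essential. Consider the mechanism that projects a fixed linear extension of the sample's unanimity relation on each issue. It satisfies PPE by Lemma A.2. It also converges exponentially fast at each fixed population, because the sample eventually reveals the support.

### 6.2 Supermajorities

Majorities of at least $1-\epsilon$ can form a cycle on $N$ outcomes exactly when $\epsilon\ge1/N$ (see Greenberg, 1979). The same threshold governs disagreement, and we determine the growth beyond it.

**Theorem 5 (Disagreement on Supermajorities).** *Let $0<\epsilon<1/2$ and let $\mathcal C$ be any candidate space.*

*(a) Every mechanism satisfying MU at size $n$ has*

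$$
\mathrm{Dis}^\epsilon_n(f)\ge\frac{\epsilon^2}{32}\sum_i\mathcal D(i)\sum_{\substack{K\text{ block of }i\\ |K|\ge1/\epsilon}}|K|^2 .
$$

*(b) Some mechanism satisfying PPE has $\limsup_n\mathrm{Dis}^\epsilon_n(f)\le160\,\epsilon^2N^2$.*

*(c) If $\epsilon<1/N$, some mechanism satisfying PPE has $\mathrm{Dis}^\epsilon_n(f)\to0$.*

For example, take the unrestricted space with $N\ge100$. Some population makes two juries disagree, in expectation, on $\Omega(N^2)$ comparisons on each of which 99% of the population agrees.

## 7 Conclusion

We have determined the least worst-case disagreement between two samples. It depends on the candidate space only through the sizes of the blocks, and a rounded Borda count attains it.

**Implications for AI Alignment.** Standard preference learning implicitly ranks responses by Borda count (Siththaranjan et al., 2024). When the model can freely reorder the responses, no minimally responsive procedure can make two independent runs agree on two thirds of the comparisons for every population. Additional data does not remove this limit, but a few shared random bits reduce it substantially.

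**Limitations and Future Directions.** The results are worst-case, and the hard population depends on the mechanism and the sample size. We count only free pairs. Our upper bounds are limits in $n$, and the smallest sample size at which $\kappa$ can be approached remains open. The constants in Theorem 5 are not sharp, and parts (a) and (b) need not match when the blocks are much smaller than $N$.

## Appendix A. Additional Definitions

Let $K\subseteq[N]$ have size $k$. For an order $o$ on $K$, put $s_{ab}(o)=1$ if $a\succ_o b$ and $s_{ab}(o)=-1$ if $b\succ_o a$. Then

$$
\sum_{b\ne a}s_{ab}(o)=2r_a(o)-(k-1).
$$

Let $P_K$ be the convex hull of the vectors $r(o)$, a polytope of dimension $k-1$. We write $z_+=\max(z,0)$.

A family $(\mu_x)_{x\in P_K}$ of distributions on the orders of $K$ is *faithful* if it is continuous in $x$, and $\mu_x$ is unanimous on $a\succ b$ whenever $x_a\ge x_b+1$.

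For $x\in\mathbb R^K$, let $\rho_x$ be the distribution of $o(x,\theta)$ for uniform $\theta$. The map $o(\cdot,\cdot)$ is locally constant wherever no $x_a+\theta$ is an integer, so $\rho_x$ is continuous in $x$. For labels $a<b$,

$$
\rho_x(b\succ a)=\Pr\big[\lfloor x_b+\theta\rfloor>\lfloor x_a+\theta\rfloor\big]=\min\{1,(x_b-x_a)_+\}. \tag{2}
$$

In particular, $(\rho_x)$ is faithful. Let $V(x)$ be the expected Kendall distance between two independent draws from $\rho_x$.

**Lemma A.1 (Rounding).** *$V(x)\le(k^2-1)/6$ for all $x\in\mathbb R^K$.*

*Proof.* Let $\psi(z)=\{z\}(1-\{z\})$, where $\{z\}$ is the fractional part. This function is even, nonnegative and 1-periodic. By (2), the pair $\{a,b\}$ contributes at most $2\psi(x_b-x_a)$ to $V(x)$. Hence $V(x)\le\sum_{a\ne b}\psi(x_b-x_a)$, where the sum is over ordered pairs.

List the points $x_a \bmod 1$ in cyclic order, breaking ties arbitrarily. For $1\le j<k$, consider the $k$ arcs from a point to its $j$-th successor. Their lengths lie in $[0,1]$ and sum to $j$. Each ordered pair corresponds to exactly one such arc. By concavity of $z(1-z)$,

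$$
V(x)\le\sum_{j=1}^{k-1}k\cdot\frac jk\Big(1-\frac jk\Big)=\frac{k^2-1}6. \qquad\blacksquare
$$

**Lemma A.2 (Projection).** *$\Pi(\tau)$ agrees with $\tau$ on every free pair. If, for every sampled issue $i$, the target $\tau_i$ follows all preferences that are unanimous in the sample for $i$, then the mechanism $\Pi(\tau)$ satisfies PPE.*

*Proof.* Suppose that $\tau_i$ ranks $a$ above $b$ and $C=\Pi(\tau)$ does the opposite. Exchanging them in $C(i)$ raises the objective by

$$
\big(r_a(\tau_i)-r_b(\tau_i)\big)\big(r_b(C(i))-r_a(C(i))\big)>0.
$$

So the exchanged profile is not in $\mathcal C$, which proves the first claim. It also shows that the event bounded in PPE can occur only if issue $i$ is not sampled. This has probability at most $e^{-n\min_j\mathcal D(j)}$. ∎

## Appendix B. Proofs for the One-Third Law

### B.1 Proof of Lemma 5.1

A free pair is a 2-cycle, so it lies in a block.

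For the converse, put $R_a=\sum_{C\in\mathcal C}r_a(C(i))$ and let $a\to b$ be an arc. Exchanging $a$ and $b$ injects the candidates with $b\succ a$ into those with $a\succ b$, and it negates $r_a-r_b$. Thus $R_a\ge R_b$, and equality holds only if the injection is onto, in which case the pair is free. Around a directed cycle all these inequalities are equalities. Hence every arc inside a block joins a free pair.

A pair is free exactly when its transposition preserves $\mathcal C$. The transpositions along the edges of a connected graph generate all permutations of its vertices, so every pair in the block is free. ∎

### B.2 The Contrarian Population Lemma

Blocks of different issues are treated as distinct. For each block $K$, choose a faithful family $(\mu^K_x)$ and continuous weights $w_{ab}(x)=w_{ba}(x)\ge0$ on $P_K$.

For $x=(x^K)_K\in X=\prod_KP_K$, define a population $\mathcal M_x$ as follows. On each issue, an individual orders each block $K$ independently according to $\mu^K_{x^K}$, and concatenates the blocks in a fixed order. Write $m_{ab}=2q^i_{ab}-1$ at this population, so that $m_{ba}=-m_{ab}$.

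**Lemma B.1 (Contrarian Population Lemma).** *If $f$ satisfies MU at size $n$, there is $x\in X$ such that, for every block $K$ and every $a\in K$,*

$$
\sum_{b\in K\setminus\{a\}}w_{ab}(x^K)\,m_{ab}=0. \tag{3}
$$

*Proof.* Let $g(x)$ be the vector of left sides of (3). It is continuous in $x$. By Brouwer's theorem, the map sending $x$ to the point of $X$ nearest to $x-g(x)$ has a fixed point. At this point, $\langle g(x),y-x\rangle\ge0$ for all $y\in X$. This is the usual existence argument for variational inequalities (Hartman and Stampacchia, 1966).

Fix a block $K$ and restrict $g=g(x)$ to it. The point $x^K$ minimizes $\langle g,\cdot\rangle$ over $P_K$, so it is a convex combination of minimizing vertices $r(o)$.

Suppose that $g_a>g_b$. Every minimizing order ranks $b$ above $a$, since otherwise exchanging them would lower the objective. Hence $x^K_b\ge x^K_a+1$, and by faithfulness the population is unanimous on $b\succ a$. The pair is free by Lemma 5.1, so MU gives $m_{ab}\le0$.

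It follows that $m_{ab}(g_a-g_b)\le0$ for every pair in $K$. Therefore

$$
\sum_{a\in K}g_a^2=\sum_{a}g_a\sum_{b\ne a}w_{ab}m_{ab}=\sum_{a<b}w_{ab}\,m_{ab}(g_a-g_b)\le0. \qquad\blacksquare
$$

### B.3 Proof of Theorem 1

Apply Lemma B.1 with all weights equal to one and any faithful families, such as $(\rho_x)$. Fix a block $K$ of size $k$, and let $o,o'$ be the restrictions to $K$ of two independent outputs.

Put $h(o)=2r(o)-(k-1)\mathbf 1$. Equation (3) says that $\mathbb E\,h(o)=0$. Every order has $\|h(o)\|^2=k(k^2-1)/3$. By independence,

$$
\mathbb E\|h(o)-h(o')\|^2=\tfrac23k(k^2-1).
$$

Let $s(o)=(s_{ab}(o))_{a<b}$. Then $h(o)=Bs(o)$, where $B$ is the signed incidence matrix of the complete graph on $K$. Since $BB^\top=kI-\mathbf 1\mathbf 1^\top$, we have $\|Bz\|^2\le k\|z\|^2$ for all $z$. The Kendall distance between $o$ and $o'$ is therefore

$$
\tfrac14\|s(o)-s(o')\|^2\ge\tfrac1{4k}\|h(o)-h(o')\|^2 .
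$$

This is the inequality of Daniels (1950) between the Kendall and Spearman correlations. Taking expectations, the block contributes at least $(k^2-1)/6$. The same population serves all blocks, so summing gives $\kappa$. ∎

### B.4 Proof of Theorem 2

If the sample for issue $i$ is nonempty and unanimous on $a\succ b$, then $\hat\beta^i_a\ge\hat\beta^i_b+1$. The scaled scores then differ by at least $L/2\ge2$, so $\tau_i$ ranks $a$ above $b$. Lemma A.2 gives PPE, and Theorem 1 gives $\liminf_n\mathrm{Dis}_n(f)\ge\kappa$.

For the upper bound, we prove the following claim.

**Claim.** *Let $\mathcal M_n\to\mathcal M$ along a sequence of sample sizes tending to infinity. Then the distribution of $\tau_i$ under $\mathcal M_n$ tends to $\rho_{x^i}$, where $x^i=L(\beta^i+v)$ and $\beta^i=\mathbb E_{o\sim\mathcal M(i)}\,r(o)$.*

By Chebyshev's inequality, $\hat\beta^i\to\beta^i$ in probability.

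If $\mathcal M(i)$ is a point mass, the coordinates of $x^i$ are at least $2$ apart. Then $o(y,\theta)$ is the same order for all $\theta$ and all $y$ near $x^i$, which proves the claim in this case.

Otherwise, fix an integer $\ell\ne0$ and write $e(z)=\exp(2\pi\sqrt{-1}\,z)$. Let $z_n$ be the mean of $e(\ell\sqrt2\,j)$ when $j$ is the number of an order drawn from $\mathcal M_n(i)$. The values $e(\ell\sqrt2\,j)$ are distinct points of the unit circle, so $z_n$ converges to a limit of modulus less than one. Hence

$$
\mathbb E\,e(\ell\theta_i)=\big(1-\mathcal D(i)+\mathcal D(i)z_n\big)^n\to0 .
$$

By Weyl's criterion, $\theta_i$ tends in distribution to a uniform $\theta$. Since the limit of $\hat\beta^i$ is constant, Slutsky's theorem shows that $(L(\hat\beta^i+v),\theta_i)$ tends in distribution to $(x^i,\theta)$. The map $o(\cdot,\cdot)$ is almost surely locally constant at this limit, and the claim follows.

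Now choose worst-case populations along a subsequence that realizes $\limsup_n\mathrm{Dis}_n(f)$. By compactness, we may assume that they converge. The claim and Lemmas A.1 and A.2 give

$$
\limsup_n\mathrm{Dis}_n(f)=\sum_i\mathcal D(i)\sum_{K}V(x^i|_K)\le\kappa. \qquad\blacksquare
$$

### B.5 Proof of Theorem 3

The lower bound follows by applying Theorem 1 to $f_1$.

For the upper bound, choose $TN$ numbers $v^t_a\in(0,1/2)$ that are linearly independent over $\mathbb Q$. Let $\zeta>0$ be the least absolute value of a nontrivial combination of them with coefficients in $\{-1,0,1\}$. Let $f_t$ be rounded Borda with offsets $v^t$ and scale $L=\max(4,N/\zeta)$.

By the claim and the compactness argument in B.4, it suffices to show that

$$
\sum_tV(x^t)\le\frac{k^2-1}6,\qquad\text{where } x^t=L(\beta+v^t|_K),
$$

for every block $K$ of size $k$ and every $\beta\in\mathbb R^K$.

Let $\Gamma_t$ be the graph on $K$ that joins $a$ and $b$ when $|x^t_a-x^t_b|<1$. Let $F_t$ consist of a spanning tree of each component. By (2), pairs in different components contribute nothing to $V(x^t)$. By Lemma A.1, a component of size $j$ contributes at most $(j^2-1)/6\le(j-1)(k+1)/6$. So $V(x^t)\le|F_t|(k+1)/6$, where $|F_t|$ counts edges.

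It remains to show that $\sum_t|F_t|\le k-1$. Otherwise, the multigraph formed by all the forests has a cycle on distinct vertices $a_1,\dots,a_\ell$, with $2\le\ell\le N$. Let the edge $a_ja_{j+1}$ come from $F_{t_j}$, with indices modulo $\ell$. The $t_j$ are not all equal, because each $F_t$ is a forest. The $\beta$ terms cancel around the cycle, so

$$
\sum_j\big(x^{t_j}_{a_j}-x^{t_j}_{a_{j+1}}\big)=L\sum_j\big(v^{t_j}_{a_j}-v^{t_{j-1}}_{a_j}\big).
$$

The left side has absolute value less than $N$. The right side has absolute value at least $L\zeta\ge N$, a contradiction. ∎

### B.6 Proof of Proposition 5.6

Map $\mathcal M$ to the population whose distribution on issue $i$ is that of the reversal of $f(\mathcal S)(i)$. This map is continuous, so it has a fixed point by Brouwer's theorem. At the fixed point, a random individual is distributed as the reversal of an independent output. Agreeing with the individual on a pair means disagreeing with that output, which proves the identity.

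Every population has $\max_CU_{\mathcal M}(C)\ge\frac12\binom N2$, because the scores of a profile and its reversal sum to $\binom N2$. So (1) gives $\liminf_n\mathrm{Dis}_n(f)\ge\frac12\binom N2$. The reverse bound holds because $2q(1-q)\le\frac12$. ∎

## Appendix C. Proofs for Clear Majorities

### C.1 Proof of Theorem 4

We first construct a faithful family with few near-ties.

**Lemma C.1.** *For $k=|K|\ge3$, there are $\gamma_k>0$ and a faithful family such that, for every $x\in P_K$, at most $k-1$ pairs have $|\mu_x(a\succ b)-\frac12|<\gamma_k$.*

*Proof.* For $c\in(0,\infty)^{k!}$, let

$$
\mu_x(o)\ \propto\ c_o\prod_{a\succ_ob}(1+x_a-x_b)_+ .
$$

The product is positive exactly when $o$ extends the strict partial order $R(x)=\{(a,b):x_a\ge x_b+1\}$. So the family is well defined and faithful. We show that, for almost every $c$, no $\mu_x$ has $k$ exactly tied pairs. Note that a tied pair must be incomparable in $R(x)$.

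Fix a strict partial order $R$ and a set $E$ of $k$ pairs that are incomparable in $R$. Put $u_o(x)=\prod_{a\succ_ob}(1+x_a-x_b)$. Let $\Omega$ be the open subset of the affine hull of $P_K$ on which $u_o>0$ for all extensions $o$ of $R$. Define a smooth map $H:\Omega\times(0,\infty)^{k!}\to\mathbb R^E$ by

$$
H(x,c)=\sum_{o\text{ extends }R}c_o\,u_o(x)\,s(o)|_E .
$$

If $R(x)=R$ and all pairs in $E$ are tied under $\mu_x$, then $x\in\Omega$ and $H(x,c)=0$.

For each $\{a,b\}\in E$, there are two extensions of $R$ that differ only on this pair. To obtain them, list the elements above $a$ or $b$, then $a$ and $b$ in either order, and then the rest. Hence the vectors $s(o)|_E$ span $\mathbb R^E$, and the derivative of $H$ with respect to $c$ is surjective everywhere.

The zero set of $H$ is therefore empty or a smooth manifold of dimension $(k-1)+k!-k=k!-1$. Its projection to the $c$ coordinates has measure zero. There are finitely many choices of $(R,E)$, so we can fix $c$ outside all these projections.

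For this $c$, the $k$-th smallest of the numbers $|\mu_x(a\succ b)-\frac12|$, over $a<b$, is positive and continuous on the compact set $P_K$. Let $\gamma_k$ be its minimum. ∎

The theorem is trivial for $N=2$. Otherwise put $\gamma=\min_{3\le k\le N}\gamma_k$, and run the proof of Theorem 1 with these families on all blocks of size $k\ge3$. Each such block contributes at least $(k^2-1)/6$ in total. At most $k-1$ of its pairs fail to be $(\frac12-\gamma)$-clear, and each of them contributes at most $\frac12$. The clear pairs thus contribute at least

$$
\frac{k^2-1}6-\frac{k-1}2=\frac{(k-1)(k-2)}6 .
$$

For smaller blocks the claimed contribution is zero. ∎

### C.2 Proof of Corollary 6.1

If some issue is cyclically privileged, Theorem 4 shows that MU rules out U-PC.

Otherwise every block has at most two elements. Choose targets that order each two-element block by sample majority, and output their projection. By Lemma A.2, the output follows the sample majority on every free pair. This gives MU for large $n$, and Hoeffding's inequality gives U-PC. ∎

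### C.3 Proof of Theorem 5(a)

Let $\|z\|_{\mathbb T}$ be the distance from $z$ to the nearest integer. Apply Lemma B.1 with the families $(\rho_x)$ and the weights

$$
w_{ab}(x)=\big(1-\|x_a-x_b\|_{\mathbb T}/\epsilon\big)_+ .
$$

By (2), the minority share on $\{a,b\}$ is at most $\|x_a-x_b\|_{\mathbb T}$. So every pair of positive weight is $\epsilon$-clear.

Fix a block of size $k$ with $u=\epsilon k>1$. Let $W=\sum_{a<b}w_{ab}$, and let $\Delta$ be the expected number of positive-weight pairs on which two outputs disagree. We show that $\Delta\ge u^2/32$.

*Step 1: $W\ge k(u-1)/2$.* Let $Y$ be the number of points $x_a\bmod1$ in a uniformly placed arc of length $\epsilon$. Then $\mathbb EY=u$, and the arc contains both $x_a$ and $x_b$ with probability $\epsilon w_{ab}$. By convexity, $\epsilon W=\mathbb E\binom Y2\ge u(u-1)/2$.

*Step 2: $\Delta\ge1/2$.* Some pair has positive weight, by Step 1. If such a pair has $m_{ab}=0$, it contributes $1/2$.

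Otherwise, orient each positive-weight pair from $a$ to $b$ when $m_{ab}>0$. By (3), every vertex with an incoming arc has an outgoing arc, so there is a directed cycle. Every linear order reverses some arc of this cycle, which gives $\sum(1-q_{ab})\ge1$ along it. Since $q_{ab}>1/2$ on each arc, $\Delta\ge\sum2q_{ab}(1-q_{ab})\ge1$.

*Step 3: $\Delta\ge W^2/(4k^2)$.* Condition on the restriction $o$ of the first output, and put $r=r(o)$. The second output disagrees with $o$ on $\{a,b\}$ with probability $\delta_{ab}=(1-s_{ab}(o)m_{ab})/2$. Multiplying (3) by $r_a$ and summing over $a$ gives

$$
\sum_{a<b}w_{ab}\,|r_a-r_b|\,(1-2\delta_{ab})=0 .
$$

At most $kt$ pairs have $|r_a-r_b|\le t$, and all weights are at most one. Hence

$$
\sum_{a<b}w_{ab}|r_a-r_b|\ge\int_0^\infty(W-kt)_+\,dt=\frac{W^2}{2k}.
$$

Combining these, $\sum w_{ab}|r_a-r_b|\,\delta_{ab}\ge W^2/(4k)$. Since $w_{ab}|r_a-r_b|\le k$, the sum of $\delta_{ab}$ over positive-weight pairs is at least $W^2/(4k^2)$. Averaging over $o$ completes the step.

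If $u\le4$, Step 2 gives $\Delta\ge u^2/32$. If $u\ge4$, Steps 1 and 3 give $\Delta\ge(u-1)^2/16\ge u^2/32$. Summing proves the bound over all blocks with $|K|>1/\epsilon$.

To include blocks with $|K|=1/\epsilon$, apply this bound to a sequence $\epsilon_j\downarrow\epsilon$ and take a convergent subsequence of the resulting populations. A pair that is $\epsilon_j$-clear for infinitely many $j$ is $\epsilon$-clear in the limit, and each $q^i_{ab}$ is continuous. So the limit population satisfies the stated bound. ∎

### C.4 Proof of Theorem 5(b) and (c)

The next lemma adapts the ball-growing argument that Fox et al. (2010) use for digraphs without short cycles. Our version also preserves every unanimous preference.

**Lemma C.2.** *Let $\mu$ be a distribution on $\mathrm{LO}(N)$ and let $\eta>0$. There is an order that follows every unanimous preference of $\mu$ and that places $b$ above $a$ for at most $16\pi^2\eta^2\binom N2$ ordered pairs with $\mu(b\succ a)\le\eta$.*

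*Proof.* Put $d(a,b)=\mu(b\succ a)$ and $d(a,a)=0$. Then $d(a,c)\le d(a,b)+d(b,c)$, and $d(a,b)+d(b,a)=1$ for $a\ne b$.

It suffices to split any set of $k\ge2$ outcomes into nonempty lower and upper parts, of sizes $F$ and $G$, with the following property. Among the pairs with $a$ in the lower part and $b$ in the upper part, none has $d(a,b)=0$, and at most $16\pi^2\eta^2FG$ have $d(a,b)\le\eta$. We then recurse on both parts, and every pair is split exactly once.

Choose $c$ in the set with $d(c,c')\ge1/2$ for some $c'$ in the set. Let $F(t)$ be the number of elements with $d(c,a)\le t$. For $t\in[0,1/2)$, take these elements as the lower part. Both parts are nonempty, and the triangle inequality rules out $d(a,b)=0$ across the split. It also shows that at most $AA'$ pairs across the split have $d(a,b)\le\eta$, where

$$
A=F(t)-F(t-\eta),\qquad A'=F(t+\eta)-F(t).
$$

Define $\Phi(y)=\int_0^y(z(k-z))^{-1/2}\,dz$, which increases from $0$ to $\pi$ on $[0,k]$. The nonnegative function

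$$
J(t)=\Phi(F(t+\eta))-\Phi(F(t-\eta))
$$

has integral $2\pi\eta$ over $\mathbb R$. So some $t\in[0,1/2)$ has $J(t)\le4\pi\eta$. Fix this $t$, and put $F=F(t)$ and $G=k-F$.

We may assume that $A,A'>0$. Since $A\le F$ and $A'\le G$, every $z\in[F-A,F+A']$ satisfies

$$
z(k-z)\le(F+A')(G+A)\le FG\,\frac{(A+A')^2}{AA'} .
$$

Integrating over this interval gives $J(t)\ge\sqrt{AA'/(FG)}$. Hence $AA'\le16\pi^2\eta^2FG$. ∎

*Part (b).* On each sampled issue, apply Lemma C.2 to the empirical distribution with $\eta=1.005\,\epsilon$. Use a fixed order on unsampled issues, and output the projection of these targets. Lemma A.2 gives PPE.

With probability tending to one, uniformly in the population, every empirical share in both samples is within $0.005\,\epsilon$ of its true value. On this event, a disagreement on an $\epsilon$-clear free pair means that one of the two targets follows a preference with empirical share at most $\eta$. Each issue then has at most

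$$
2\cdot16\pi^2\eta^2\binom N2\le160\,\epsilon^2N^2
$$

such disagreements.

*Part (c).* Let the targets rank outcomes by sample Borda score, with fixed tie-breaking, and output their projection. Lemma A.2 again gives PPE. If $p^i_{ab}\ge1-\epsilon$, then

$$
\beta^i_a-\beta^i_b\ge(1-\epsilon)-\epsilon(N-1)=1-\epsilon N>0 .
$$

Sample Borda scores converge in probability, uniformly over populations. So with probability tending uniformly to one, both outputs follow the majority on every $\epsilon$-clear free pair. ∎
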